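# How Fine-Grained Must Intention Be? Side-Effects and the Sure-Thing Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents foresee more than they intend. Khaitovich and Özgün capture this with a hyperintensional logic in which an agent intends only what belongs to her decision problem. We ask whether this logic can describe an expected utility maximizer who picks a uniquely best option from a finite menu, described by $n$ effects. We impose three postulates: her intentions exclude every rejected option; they do not rely on an effect that she would always prefer absent; and a state of intention that is permitted whichever hypothesis she learns is permitted already. We prove that, on some large menus, no assignment of intentions satisfies both the postulates and the logic. Behind this is a bound that holds for every logic. On menus with at most $n^2$ rejected options, the postulates require $2^{\Theta(n\log\log n)}$ states in the worst case, whereas the logic supplies at most $2^n$. For a sentence-by-sentence version of the third postulate, we determine exactly the menus on which the logic survives. Finally, the three postulates can be met on every menu if the logic's restricted closure under necessary entailment is weakened to restricted closure under logical entailment.

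## 1 Introduction

A rational agent need not intend everything she expects to bring about. In Bratman's example [3], one pilot bombs a munitions factory, knowing that the children in the adjacent school will die. Another flies the same mission in order to kill the children and so frighten the enemy into surrender. They foresee the same effects, yet only the second intends the deaths. Making room for this difference is the *problem of side-effects*, which has shaped logics of intention since [4, 11].

Recent work makes intention sensitive to the agent's *decision problem*. Beddor and Goldstein [1] take decision problems to be partitions of logical space. Khaitovich and Özgün [10] argue that partitions are too coarse, because they cannot separate necessarily equivalent effects. They replace partitions with abstract objects and axiomatize the resulting hyperintensional logic, $\mathsf{Log}$. Their aim is a theory that attributes neither too many nor too few intentions, and that does so on principled grounds.

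$\mathsf{Log}$ takes the decision problem as given. But the pilots do not differ arbitrarily: the first would be glad if the children escaped, and the second would not. A principled theory should tie the decision problem to what the agent believes and wants. We ask whether this can be done, and how finely states of intention must then be individuated.

Our agent maximizes expected utility over a finite menu, whose options are described by $n$ effects. One option is uniquely best, and we call the others its *rivals*. We assume no definition of intention, and we allow several states of intention to be permitted at once. We require only the three postulates listed in the abstract, which we call Purpose, No Side-Effects and Sure-Thing. The results are as follows.

1. **Impossibility** (Theorem 4). On an explicit menu with $3^{10}$ effects, where each rival differs from the chosen option in three effects, the postulates are inconsistent with $\mathsf{Log}$. If rivals differ from it in at most two effects, they are always consistent with it.
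2. **Granularity** (Theorem 5). On menus with at most $n^2$ rivals, the number of states that the postulates require in the worst case lies between $(\log n)^{(1-o(1))n}$ and $(\log n)^{(2+o(1))n}$. The lower bound assumes nothing about the logic of intention.
3. **The sentential version** (Theorems 1 and 2). If Sure-Thing is imposed on each intended sentence separately, $\mathsf{Log}$ survives exactly on *hierarchical* menus, and already fails with three effects. With two options and two further assumptions, the effects that may be intended are, up to ties, those with positive Shapley value.
4. **A weaker logic** (Theorem 6). The three postulates can be met on every menu once one axiom of $\mathsf{Log}$ is weakened.

The closest work on the decision-theoretic side defines intention in causal models with utilities [8, 15]. Those papers study particular definitions, whereas our lower bounds apply to every definition satisfying the postulates. Sure-Thing is named after Savage's principle [13] and resembles van Fraassen's Reflection [6]. Deriving linear rules from convexity follows Young [17], and the same convexity is necessary for eliciting an answer truthfully [12]. Our derivation of the Shapley weights [14] ends with an argument of Weber [16]; Shapley values have also been used to apportion blame [7]. Sets that meet every contrast play a similar role in formal explanation [9]. We know of no earlier impossibility theorem or granularity bound of the present kind.

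Section 2 states the postulates. Section 3 examines the existing models of decision problems under the sentential version of Sure-Thing. Section 4 contains the main results. Longer supporting proofs are in the appendices.

## 2 Rational Intention and the Problem of Side-Effects

Fix a finite set $N$ of $n$ atoms, called *effects*. Sentences are built from $N$ using $\top,\neg,\land,\lor$, and $Var(\alpha)$ is the set of atoms in $\alpha$. For $Z\subseteq N$, let $w_Z$ be the valuation that makes exactly the atoms in $Z$ false.

**Definition 1 (Menu).** A *menu* is a non-empty family $\mathcal E$ of non-empty subsets of $N$, called *contrasts*. Its *options* are the chosen option $w=w_\emptyset$ and the *rivals* $w_e$, for $e\in\mathcal E$. A *transversal* is a set of effects that meets every contrast.

Effects are named so that the chosen option makes all of them true. An effect can be an absence, such as nobody's being hurt. The options are the possibilities that the agent recognizes, so the necessity operator $\boxplus$ of [10] ranges over them.

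**Definition 2 (Loss function).** A *loss function* is a map $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. Put
$$D=\{c : c(e)>0\text{ for all }e\in\mathcal E\},\qquad \partial_xc(Z)=c(Z\cup\{x\})-c(Z)\quad(x\notin Z).$$
An effect $x$ is *unwanted* under $c$ if $\partial_xc(Z)<0$ for every $Z\subseteq N\setminus\{x\}$.

Read $c(Z)$ as the expected utility that the agent would lose if the effects in $Z$ were prevented, counting whatever would be lost with them. We take $c(e)$ to be the loss from choosing the rival $w_e$, so $c\in D$ says that $w$ is uniquely best. Every loss function already arises when the effects are causally independent and exhaust what she cares about. Our negative results need only that case.

**Example 1.** Let $v$ be victory and $d$ the deaths, with the single contrast $\{v,d\}$. Both pilots value victory at $10$ and the deaths at $-1$, so both have $c(\{v\})=10$ and $c(\{v,d\})=9$. The first has $c(\{d\})=-1$, and $d$ is unwanted. For the second, preventing the deaths also prevents victory, so $c(\{d\})=9$. Thus a disagreeable means need not be unwanted.

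**Definition 3 (Account).** An *account* for a menu is a set of *states*. Each state $\sigma$ has an *intention set* $T_\sigma$ of sentences, and a non-empty set $D_\sigma\subseteq D$ of loss functions under which it is *permitted*. The sets $D_\sigma$ cover $D$. A state *relies on* $x$ if, for some $\alpha\in T_\sigma$ and some $Z$, we have $w_Z\models\alpha$ and $w_{Z\cup\{x\}}\not\models\alpha$. We write $S_\sigma$ for the set of effects on which $\sigma$ relies.

An account is *adequate* if every state $\sigma$ satisfies the following postulates.

1. **Purpose:** every sentence in $T_\sigma$ is true at $w$, and every rival falsifies some sentence in $T_\sigma$.
2. **No Side-Effects:** if $c\in D_\sigma$, then no effect in $S_\sigma$ is unwanted under $c$.
3. **Sure-Thing:** $D_\sigma$ is convex.

Purpose says that the agent's intentions about the effects solve her decision problem. If a rival fulfilled all of them, they would not settle her choice.

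No Side-Effects covers only the clearest cases. If she would prefer an effect to be absent whatever else is prevented, then its absence cannot frustrate her intentions.

For Sure-Thing, suppose she is about to learn which of two hypotheses is true, and that they are independent of her choice. Her present loss function is an average of the two she may have afterwards. Suppose that one and the same state will be permitted whichever she learns. The postulate says that it is not forbidden now. It holds automatically if the permitted states are those maximizing some score that is linear in $c$.

**Lemma 1.** *Under Purpose, every $S_\sigma$ is a transversal.*

*Proof.* Given a contrast $e$, choose $\alpha\in T_\sigma$ false at $w_e$. Starting from $w$, falsify the atoms of $e$ one at a time. At some step $\alpha$ changes from true to false. ∎

**Lemma 2.** *Let $A$ be a convex set of loss functions under none of which $x$ is unwanted. Then some probability distribution $p$ on the subsets of $N\setminus\{x\}$ satisfies*
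$$\sum_Z p(Z)\,\partial_xc(Z)\ge0\qquad\text{for all }c\in A.$$

*Proof.* We may assume $A\neq\emptyset$. The linear map $c\mapsto(\partial_xc(Z))_Z$ sends $A$ to a convex set disjoint from the open negative orthant. Separate the two by a non-zero vector $p$ whose values on the orthant are at most its values on the image. Since $p$ is bounded above on the orthant, it is non-negative, and its supremum there is $0$. Now normalize $p$. ∎

We next recall the logic of [10]. In its models, decision problems form a join-semilattice, and each atom is assigned an upward closed set of problems. The formula $I\alpha$ holds when $\alpha$ is true at all the agent's conative alternatives and her problem belongs to the set assigned to each atom of $\alpha$. Write $\overline\varphi$ for $\bigwedge_{p\in Var(\varphi)}(p\lor\neg p)$. Then $\mathsf{Log}$ extends $\mathsf{S5}$ for $\boxplus$ with these axioms.

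| Label | Axiom |
|---|---|
| Ax1 | $I\top$ |
| Ax2 | $I\varphi\to I\overline\varphi$ |
| Ax3 | $I\varphi\to\neg I\neg\varphi$ |
| Ax4 | $(I\varphi\land I\psi)\leftrightarrow I(\varphi\land\psi)$ |
| Ax5 | $\boxplus(\psi\to\varphi)\to((I\psi\land I\overline\varphi)\to I\varphi)$ |

**Definition 4 ($\mathsf{Log}$-account).** A set $T$ of sentences is *$\mathsf{Log}$-closed* if it contains $\top$, is closed under conjunction, and has this property: if $\alpha\in T$, every option satisfying $\alpha$ satisfies $\beta$, and every atom of $\beta$ occurs in some member of $T$, then $\beta\in T$. A *$\mathsf{Log}$-account* is an account whose intention sets are $\mathsf{Log}$-closed and pairwise distinct.

In any model of [10] whose worlds agree on $N$ with options of the menu, the sentences intended at a world form a $\mathsf{Log}$-closed set. Distinctness means that Sure-Thing is applied to the totality of what the agent intends.

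For $S\subseteq N$, put
$$T(S)=\{\alpha : Var(\alpha)\subseteq S\text{ and }w\models\alpha\}.$$

**Lemma 3.** *If $T_\sigma$ is $\mathsf{Log}$-closed and satisfies Purpose, then $T_\sigma=T(S_\sigma)$. Conversely, for each transversal $S$, the set $T(S)$ is $\mathsf{Log}$-closed, satisfies Purpose, and relies on exactly the effects in $S$.*

*Proof.* The converse is immediate from the definitions. For the first claim, let $S$ be the set of atoms occurring in $T_\sigma$. Purpose gives $T_\sigma\subseteq T(S)$. Conjoining one intended sentence against each rival gives a member of $T_\sigma$ that is true at no option except $w$. By closure, $T(S)\subseteq T_\sigma$. Hence $T_\sigma=T(S)$ and $S_\sigma=S$. ∎

## 3 Decision Problems as Partitions and as Sets of Effects

The postulates support the objection that [10] raises against partitions. In Example 1, an intended sentence that excludes the rival has the same intension as $d$. Both partition semantics of [1], as presented in [10], then make $d$ intended, even for the first pilot. So they cannot satisfy both Purpose and No Side-Effects.

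By Lemma 3, $\mathsf{Log}$ in effect replaces the partition with a set of effects. This handles Example 1. To see how far it goes, we first apply the idea behind Sure-Thing to one sentence at a time. Let
$$A_\alpha=\bigcup\{D_\sigma:\alpha\in T_\sigma\}$$
be the set of loss functions under which it is permitted to intend $\alpha$.

- **Sentential Sure-Thing:** $A_\alpha$ is convex for every sentence $\alpha$.

**Definition 5 (Hierarchical menu).** Let $\mathcal E_0(x)$ be the set of inclusion-minimal contrasts that contain $x$. The menu is *hierarchical* if any two sets $\mathcal E_0(x)$ and $\mathcal E_0(y)$ are nested or disjoint.

**Theorem 1.** *A menu has an account with $\mathsf{Log}$-closed intention sets that satisfies Purpose, No Side-Effects and Sentential Sure-Thing if and only if it is hierarchical. In that case the account can be chosen to be an adequate $\mathsf{Log}$-account.*

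**Example 2.** A buyer chooses a flat that is central, furnished and on the top floor. Each of the three other flats on offer has exactly one of these features. The contrasts are the three pairs of features, so the menu is not hierarchical. Hence no account of her intentions that covers all loss functions in $D$ can obey $\mathsf{Log}$, Purpose, No Side-Effects and Sentential Sure-Thing.

A menu with two options is always hierarchical, and here the postulates come close to determining the decision problem. The *Shapley value* of $x$ is
$$\phi_x(c)=\sum_{Z\subseteq N\setminus\{x\}}\frac{|Z|!\,(n-1-|Z|)!}{n!}\,\partial_xc(Z).$$
Call an account *symmetric* if every permutation $\tau$ of the effects carries $A_x$ to $A_{\tau(x)}$. Say that it *respects ends* if $c\in A_x$ whenever $c\in D$ and all the numbers $\partial_xc(Z)$ are positive.

**Theorem 2.** *Let $\mathcal E=\{N\}$. Suppose that an account with $\mathsf{Log}$-closed intention sets satisfies Purpose, No Side-Effects and Sentential Sure-Thing, is symmetric, and respects ends. Then, for $c\in D$, intending $x$ is permitted if $\phi_x(c)>0$ and forbidden if $\phi_x(c)<0$. The account that assigns $T(\{x:\phi_x(c)>0\})$ to $c$ has all these properties and is adequate.*

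In Example 1, $\phi_d$ is $-1$ for the first pilot and $4$ for the second. Both theorems are proved in Appendix A.

## 4 The Granularity of Intention

A defender of $\mathsf{Log}$ might reject the sentential postulate, on the ground that an agent can intend the same effect as part of two quite different plans. We therefore return to Sure-Thing itself, which applies only when the *whole* state is permitted under both hypotheses.

### 4.1 A counting inequality and the impossibility theorem

Call a menu *$k$-linear* if every contrast has exactly $k$ elements and any two contrasts share at most one. Call a loss function *quadratic* if it has the form
$$c(Z)=\sum_{x\in Z}a_x+\sum_{\{x,y\}\subseteq Z}q_{xy},$$
where the second sum is over two-element sets.

**Theorem 3.** *Let $k\ge3$. Every adequate account with finitely many states for a $k$-linear menu satisfies*
$$\sum_\sigma\Big(\frac2k\Big)^{|S_\sigma|}\ge1. \tag{1}$$
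*This remains true if the sets $D_\sigma$ are required to cover only the quadratic members of $D$.*

The idea is to hide, inside each contrast, a pair of effects that serve as redundant means to some goal. A state that relies on an effect must then name a contrast whose hidden pair contains it.

*Proof.* For each state $\sigma$ and each $x\in S_\sigma$, apply Lemma 2 to $D_\sigma$. Let $\pi_{\sigma,x}(y)$ be the probability that $y\in Z$ under the resulting distribution. There are finitely many of these numbers, so some $\delta\in(0,1]$ is a lower bound for the non-zero ones. Fix $M>nk^2/\delta$.

List the contrasts as $e_1,\dots,e_m$. For each sequence $t=(t_1,\dots,t_m)$ of two-element sets $t_i\subseteq e_i$, define
$$q_{xy}=\begin{cases}k^2M^i&\text{if }\{x,y\}=t_i,\\ -M^i&\text{if }\{x,y\}\subseteq e_i\text{ and }\{x,y\}\ne t_i,\\ 0&\text{if }\{x,y\}\text{ lies in no contrast.}\end{cases}$$
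Linearity of the menu makes this unambiguous. Put
$$c_t(Z)=-|Z|+\sum_{\{x,y\}\subseteq Z}q_{xy}.$$
Then $c_t(e_i)=-k+M^i\big(k^2-\binom k2+1\big)>0$, so $c_t\in D$.

Fix a state $\sigma$ that is permitted under some $c_t$. For every such $t$ and every $x\in S_\sigma$, Lemma 2 gives
$$0\le-1+\sum_{y\ne x}\pi_{\sigma,x}(y)\,q_{xy}. \tag{2}$$
So there is a contrast that contains both $x$ and some $y\ne x$ with $\pi_{\sigma,x}(y)>0$. Let $i(x)$ be the largest index of such a contrast. It depends on $\sigma$ and $x$, but not on $t$.

We claim that $x\in t_{i(x)}$ whenever $c_t\in D_\sigma$. Suppose otherwise, and write $i=i(x)$. The terms of (2) coming from $e_i$ sum to at most $-\delta M^i$. Those from later contrasts vanish. There are fewer than $n$ other terms, each at most $k^2M^{i-1}$. By the choice of $M$, the right side of (2) is negative, a contradiction.

Now choose the pairs $t_i$ independently and uniformly. The probability that $t_i$ contains $j$ specified elements of $e_i$ is $2/k$ for $j=1$, is $2/(k(k-1))$ for $j=2$, and is $0$ for $j\ge3$. In each case it is at most $(2/k)^j$. Grouping the elements of $S_\sigma$ by their value of $i(x)$, we obtain
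$$\Pr(c_t\in D_\sigma)\le(2/k)^{|S_\sigma|}.$$
This is trivially true for states permitted under no $c_t$. Since every $c_t$ permits some state, (1) follows. ∎

We use the following bound of Bierbrauer and Edel [2]: for $d\ge3$, a subset of $\mathbb F_3^d$ that includes no affine line has at most $3^d(d+1)/d^2$ elements.

**Theorem 4 (Impossibility).**

1. *Let $d\ge10$, let the effects be the points of $\mathbb F_3^d$, and let the contrasts be its affine lines. This menu has no adequate $\mathsf{Log}$-account.*
2. *Every menu whose contrasts have at most two elements has an adequate $\mathsf{Log}$-account.*

*Proof.* (1) The menu is $3$-linear. The complement of a transversal includes no line, so it has at most $0.11n$ elements. There are therefore at most $2^{H(0.11)n}\le2^{0.5n}$ transversals, where $H$ is binary entropy, and each has at least $0.89n$ elements. By Lemmas 1 and 3, an adequate $\mathsf{Log}$-account has at most one state per transversal. The sum in (1) is then at most
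$$2^{0.5n}(2/3)^{0.89n}\le2^{0.5n-0.52n}<1,$$
contradicting Theorem 3.

(2) Under $c$, permit $T(S)$ whenever $S$ maximizes $\sum_{x\in S}c(\{x\})$ among the transversals included in $\bigcup\mathcal E$. Purpose and Sure-Thing are immediate. Suppose that some $x\in S$ is unwanted. Then $c(\{x\})<0$, so $\{x\}$ is not a contrast. For each contrast $\{x,y\}$ we have $c(\{y\})>c(\{x,y\})>0$. Removing $x$ and adding all these $y$ gives a transversal with a larger sum, a contradiction. ∎

Part (1) uses only the fact that a state is determined by the effects it relies on. It therefore also applies to any definition of intention whose sole output is a set of intended effects.

Pairwise interactions are enough to produce the conflict, and some interaction is needed. If we restrict attention to additive loss functions, assigning $T(\{x:c(\{x\})>0\})$ to $c$ satisfies all three postulates on every menu.

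### 4.2 How many states are needed

The next two lemmas are proved in Appendix B. The first uses the deletion method of Erdős and Hajnal [5]. With $k=3$ and $\varepsilon=0.11$, it also yields menus as in Theorem 4(1) for all large $n$, without appeal to [2].

**Lemma 4.** *There is an $n_0$ with the following property. Whenever $n\ge n_0$, $k\ge3$, $0<\varepsilon\le1$ and $(\varepsilon/2)^k\ge n^{-1/5}$, some $k$-linear menu on $n$ effects has no transversal with at most $(1-\varepsilon)n$ elements.*

**Lemma 5.** *Let a menu have $m$ contrasts, each with at most $k$ elements. It has adequate accounts with $\mathsf{Log}$-closed intention sets and*

1. *at most $k^n$ states, each determined by a sequence of distinct effects;*
2. *at most $(8\lceil\log_2m\rceil^2)^n$ states, provided $m\ge2$.*

In these accounts, different states may have the same intention set.

**Theorem 5 (Granularity).** *Let $g(\mathcal E)$ be the least number of states in an adequate account for $\mathcal E$. As $n\to\infty$:*

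1. *For fixed $k\ge3$, the maximum of $g$ over menus whose contrasts have at most $k$ elements lies between $(k/2)^{(1-o(1))n}$ and $k^n$.*
2. *The maximum of $g$ over menus with at most $n^2$ rivals lies between $(\log n)^{(1-o(1))n}$ and $(\log n)^{(2+o(1))n}$.*

*Proof.* The upper bounds follow from Lemma 5. (For a single rival, the proof of its first part gives at most $n$ states.)

On a menu from Lemma 4, Lemma 1 and Theorem 3 give $g\ge(k/2)^{(1-\varepsilon)n}$. For (1), take $\varepsilon=2n^{-1/(5k)}$. For (2), take
$$\varepsilon=\frac2{\log_2n},\qquad k=\Big\lfloor\frac{\log_2n}{5\log_2\log_2n}\Big\rfloor.$$
A $k$-linear menu has fewer than $n^2$ contrasts, since each pair of effects lies in at most one. ∎

So no refinement that gives each atom one of a fixed number of statuses can be adequate on all menus. If, given the menu, states are determined by assigning one of $r$ statuses to each effect, there are at most $r^n$ of them. By part (1), this is too few on some large menus with $k=2r+1$.

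Lemma 5 shows what extra information suffices. A state may record the *order* in which effects entered the decision problem, or the *rival* against which each was adopted. Sets of pairs $(x,e)$, with union as fusion, even form a semilattice of problems in the sense of [10]. The abstract problems of that semantics can thus store enough information. Theorem 4 shows that it cannot all be reflected in what the agent intends, as long as her intentions obey $\mathsf{Log}$.

### 4.3 Weakening the logic

If states are to be identified with intention sets, the logic must distinguish more of them. It is enough to weaken Ax5. The construction uses minimal sets of effects, in the spirit of [8], and takes the agent to intend their *disjunctions*.

**Theorem 6.** *Every menu has an adequate account whose intention sets are pairwise distinct and have the form*
$$\{\alpha:Var(\alpha)\subseteq S\text{ and }\Gamma\models\alpha\},$$
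*where $S\subseteq N$, $\Gamma$ is a set of sentences true at $w$, and $\models$ is classical consequence. In particular, they satisfy Ax1–Ax4 and every instance of Ax5 in which $\psi\to\varphi$ is a tautology.*

*Proof.* Call $Z$ *critical* under $c$ if it is included in a contrast, $c(Z)>0$, and $c(Y)\le0$ for every proper subset $Y$ of $Z$. The state permitted under $c$ is the family $\mathcal C$ of critical sets. Define its intention set by taking
$$S=\bigcup\mathcal C,\qquad \Gamma=\Big\{\bigvee Z:Z\in\mathcal C\Big\}.$$
A valuation $w_Y$ satisfies this intention set exactly when $Y$ includes no member of $\mathcal C$. Since $\mathcal C$ is an antichain, the intention set determines it.

*Purpose.* Critical sets are non-empty, so $w$ satisfies $\Gamma$. Each contrast $e$ has $c(e)>0$, so it includes a critical set $Z$. Then $w_e$ falsifies $\bigvee Z$.

*No Side-Effects.* The state relies only on effects in $S$. If $x\in Z\in\mathcal C$, then $c(Z)>0\ge c(Z\setminus\{x\})$, so $x$ is not unwanted.

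*Sure-Thing.* The state $\mathcal C$ is permitted under $c\in D$ exactly when two conditions hold. First, $c(Z)>0$ for all $Z\in\mathcal C$. Second, $c(Y)\le0$ for every subset $Y$ of a contrast that includes no member of $\mathcal C$. These linear inequalities define a convex set.

The axioms follow directly from the displayed form. ∎

For example, let $p$ and $q$ be two costly, redundant means, with the single contrast $\{p,q\}$, with $c(\{p\})=c(\{q\})=-1$ and with $c(\{p,q\})=2$. The agent intends $p\lor q$ without intending either disjunct. Since $p\lor q$, $p$ and $q$ are necessarily equivalent on this menu, Ax5 would make her intend both.

The account retains the problem-sensitive clause of [10], with $S$ as the problem and the models of $\Gamma$ as conative alternatives. It gives up the assumption that every conative alternative is a possibility that the agent leaves open.

## 5 Conclusions and Future Work

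For expected utility maximizers facing finite menus with a uniquely best option, Purpose, No Side-Effects and Sure-Thing constrain how finely intention must be individuated. Partitions fail with two effects. Sets of effects suffice on menus that are hierarchical or have contrasts of size at most two, but they fail in general. Anyone who accepts the postulates must therefore either distinguish states that contain the same intentions, or allow intention sets that $\mathsf{Log}$ excludes. Lemma 5 and Theorem 6 show that each course is available on every menu.

Several questions remain. The menu of Theorem 4 is large, and we do not know the smallest one without an adequate $\mathsf{Log}$-account. Theorem 5(2) leaves a factor of two in the exponent. For menus with arbitrarily many rivals, our bounds place the worst case only between $2^{\Omega(n\log\log n)}$ and $2^{O(n\log n)}$. We have also not axiomatized the account of Theorem 6. Finally, averaging loss functions can be read as pooling the interests of several agents, which turns Sure-Thing into a unanimity principle for group intention. It would be worth knowing what a fuller theory of shared intention adds to these constraints.

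## A Proofs from Section 3

Consider an account with $\mathsf{Log}$-closed intention sets that satisfies Purpose, No Side-Effects and Sentential Sure-Thing. For each effect $x$, the set $A_x$ is convex, and $x$ is not unwanted under any of its members. Choose any distribution $p_x$ as in Lemma 2, and write
$$L_x(c)=\sum_Zp_x(Z)\,\partial_xc(Z).$$
Thus $L_x\ge0$ on $A_x$.

**Lemma 6.** *For every minimal contrast $e$ and every loss function $c$,*
$$\sum_{x\in e}L_x(c)=c(e). \tag{3}$$

*Proof.* By Lemmas 1 and 3, every $c\in D$ belongs to $A_x$ for some $x\in e$. So no loss function has both $c(e')>0$ for all $e'\in\mathcal E$ and $-L_x(c)>0$ for all $x\in e$.

Gordan's theorem says that if finitely many linear functionals are never simultaneously positive, then some non-trivial non-negative combination of them vanishes. Hence there are $\lambda_x,\mu_{e'}\ge0$, not all zero, such that
$$\sum_{x\in e}\lambda_xL_x(c)=\sum_{e'\in\mathcal E}\mu_{e'}\,c(e')\qquad\text{for all }c.$$
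Taking $c(Z)=|Z\setminus e|$ shows that $\mu_{e'}=0$ unless $e'\subseteq e$. By minimality, only $\mu_e$ can be non-zero. For $x\in e$, taking $c(Z)=\mathbf 1[x\in Z]$ gives $\lambda_x=\mu_e$. So $\mu_e>0$, and division yields (3). ∎

**Proof of Theorem 1.** *Necessity.* Let $\pi_x(y)$ be the $p_x$-probability that $y\in Z$. For distinct $x$ and $y$, apply (3) to $c(Z)=\mathbf 1[x\in Z\text{ and }y\in Z]$. This gives two facts.

- If a minimal contrast contains $x$ but not $y$, then $\pi_x(y)=0$.
- If a minimal contrast contains both, then $\pi_x(y)+\pi_y(x)=1$.

If $\mathcal E_0(x)$ and $\mathcal E_0(y)$ intersect and are not nested, the first fact gives $\pi_x(y)=\pi_y(x)=0$. This contradicts the second.

*Sufficiency.* Let $N_0$ be the union of the minimal contrasts. Order $N_0$ so that $|\mathcal E_0(x)|$ is non-increasing. Let $Z_x$ consist of the effects $y$ that precede $x$ and satisfy $\mathcal E_0(y)\supseteq\mathcal E_0(x)$.

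Because the menu is hierarchical, $Z_x$ is exactly the set of predecessors of $x$ within any minimal contrast containing $x$. Consequently, for each minimal contrast $e$,
$$\sum_{x\in e}\partial_xc(Z_x)=c(e).$$
Assign to $c\in D$ the intention set $T(S(c))$, where
$$S(c)=\{x\in N_0:\partial_xc(Z_x)>0\}.$$
The identity shows that $S(c)$ meets every minimal contrast, so it is a transversal. It contains no unwanted effect. The conditions $S(c)=S$ and $Var(\alpha)\subseteq S(c)$ each define a convex subset of $D$, so both versions of Sure-Thing hold. ∎

**Proof of Theorem 2.** The distributions that satisfy Lemma 2 for $A_x$ form a non-empty convex set. By symmetry, this set is invariant under permutations fixing $x$. Averaging over them, we may take $p_x(Z)=a_{|Z|}$. By symmetry again, the same numbers $a_j$ serve for every $x$.

Apply (3), with $e=N$, to the indicator function of a single set of size $j$. This gives
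$$na_{n-1}=1,\qquad ja_{j-1}=(n-j)a_j\quad(1\le j<n).$$
The unique solution is $a_j=j!\,(n-1-j)!/n!$. Thus $L_x=\phi_x$, and intending $x$ is forbidden when $\phi_x(c)<0$.

Now let $c\in D$ and $\phi_x(c)>0$. Choose $0<\eta<\min\{\phi_x(c)/n,\ c(N)\}$. Let $c_2$ be the additive loss function with
$$c_2(\{x\})=\phi_x(c)-n\eta,\qquad c_2(\{y\})=\phi_y(c)+\eta\quad(y\ne x),$$
and put $c_1=c-c_2$. Since Shapley values sum to the loss of $N$, we have $c_2(N)=c(N)-\eta>0$ and $c_1(N)=\eta>0$. So $2c_1$ and $2c_2$ belong to $D$.

The account respects ends, so $2c_2\in A_x$. Under $2c_1$, it is permitted to intend some effect, by Lemmas 1 and 3. That effect must be $x$, since $\phi_y(c_1)=-\eta<0$ for $y\ne x$. Hence $2c_1\in A_x$. By convexity, their midpoint $c$ is in $A_x$.

Finally, consider the account that assigns $T(\{x:\phi_x(c)>0\})$ to $c$. It satisfies Purpose because the Shapley values sum to $c(N)>0$. Each $\phi_x(c)$ is an average of the numbers $\partial_xc(Z)$, so it satisfies No Side-Effects and respects ends. It is symmetric by construction. Both versions of Sure-Thing hold because $\phi_x$ is linear. ∎

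## B Proofs from Section 4.2

**Proof of Lemma 4.** The hypotheses give $k\le\frac15\log_2n$ and $\varepsilon/2\ge n^{-1/15}$. For large $n$, therefore, $k\le\varepsilon n/2$. All estimates below are uniform in $k$ and $\varepsilon$.

Draw $h=\lceil n^{5/4}\rceil$ subsets of $N$ of size $k$, independently and uniformly. Call a pair of draws *bad* if they share at least two elements. A given pair is bad with probability at most $k^4/n^2$. The expected number of bad pairs is thus at most $h^2k^4/n^2=o(n)$. With probability tending to $1$, there are fewer than $n$.

Fix $U\subseteq N$ with $|U|\ge\varepsilon n$. A draw is included in $U$ with probability at least
$$\Big(\frac{\varepsilon n-k}{n}\Big)^k\ge(\varepsilon/2)^k\ge n^{-1/5}.$$
The number of draws included in $U$ is binomial, with mean $\mu\ge n^{21/20}$. By the Chernoff bound, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$. There are at most $2^n$ sets $U$. So, with probability tending to $1$, each of them includes more than $n$ draws.

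Choose an outcome with both properties, and delete one draw from each bad pair. The remaining draws form a $k$-linear menu in which every set of at least $\varepsilon n$ effects includes a contrast. No such set is the complement of a transversal. ∎

**Proof of Lemma 5.** Fix orders on the effects and on the contrasts. For $x\in e$, let $e_{<x}$ be the set of predecessors of $x$ in $e$. Call $(x,e)$ a *reason* under $c$ if $\partial_xc(e_{<x})>0$. Since
$$\sum_{x\in e}\partial_xc(e_{<x})=c(e),$$
every contrast has a reason under every $c\in D$.

Our states are sets $\rho$ of pairs $(x,e)$ whose first components form a transversal $S$. The intention set of $\rho$ is $T(S)$, and $\rho$ is permitted under $c\in D$ when all its members are reasons. Every such state satisfies the three postulates. It remains to cover $D$ with few of them.

(1) Given $c$, start with $\rho=\emptyset$. As long as some contrast is disjoint from the effects chosen so far, take the first such contrast $e$ and add a reason $(x,e)$. Each round adds a new effect, so there are at most $n$ rounds, each with at most $k$ possible outcomes. At most $k^n$ states can result. The sequence of chosen effects determines which contrasts were visited, and hence determines the state.

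(2) Put $K=\lceil\log_2m\rceil^2$. Given $c$, let $Y$ be the set of effects that occur in some reason. There are at most $2^n$ possibilities for $Y$. Call a contrast $e$ *heavy* if $|e\cap Y|\ge K$.

In any non-empty family of heavy contrasts, some element of $Y$ belongs to at least a fraction $K/n$ of the members. Choose such elements repeatedly, discarding the contrasts they meet and breaking ties by the fixed order. After $j$ steps, at most $me^{-jK/n}$ heavy contrasts remain. We obtain a set $Q\subseteq Y$, determined by $Y$, that meets all heavy contrasts and satisfies
$$|Q|\le1+\frac{n\ln m}{K}\le1+\frac n{\log_2m}.$$
For each $x\in Q$, add one reason $(x,e)$ to $\rho$. Since $m\le2^n$, the number of possibilities for these reasons is at most $m^{|Q|}\le m\,2^n\le4^n$.

Now continue as in (1). No remaining contrast $e$ is heavy, and each of its reasons has its first component in $e\cap Y$. Each of the at most $n$ further rounds therefore has at most $K$ possible outcomes. In total, at most $2^n\cdot4^n\cdot K^n=(8K)^n$ states can result. ∎
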